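\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}{\noindent{\bf Proof} }{\hfill$\Box$\medskip}

\begin{document}

\title{Commuting Solutions of the Yang-Baxter-like Matrix Equation and Meanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an arbitrary complex square matrix $A$, we determine the set of all solutions of $AXA=XAX$ that commute with $A$. We give a closed formula for these solutions, compute the dimension and the number of connected components of the set, and classify its irreducible components. For nilpotent $A$, the irreducible components correspond to explicit systems of non-crossing curves in a punctured plane. If in addition the Jordan blocks have sizes at least $4$ that differ pairwise by at least $3$, they correspond to oriented semi-meanders.
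\end{abstract}

\section{Introduction}

The {\em Yang-Baxter-like matrix equation}
\begin{equation}\label{yb}
AXA=XAX
\end{equation}
takes its name from the relation found by Yang \cite{yang} and Baxter \cite{baxter}. Here $A$ is a given complex square matrix, and the problem is to describe the solutions $X$ in terms of the Jordan form of $A$. Most results assume a special form of $A$; see \cite{cz,ddd} for recent work and \cite{dd} for topological properties of the solution set.

The best studied solutions are the {\em commuting} ones, with $AX=XA$. The product of $A$ and a projection commuting with $A$ is always such a solution \cite{dr,dd3}, and the diagonalizable case was settled in \cite{dd1}. General matrices were treated by Dong, Ding and Huang \cite{ddh,dd2} and by Shen, Wei and Jia \cite{swj}. Their methods lead to systems of polynomial equations in Toeplitz parameters, which are then solved step by step for each Jordan form. The difficulty lies in the eigenvalue $0$. Abdalrahman, Zhu, Ding and Huang \cite{azdh} met the same difficulty for anti-commuting solutions. They reduced (\ref{yb}) to $X(X-J)J=0$ with $J$ nilpotent, and their example with two Jordan blocks already splits into four families.

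In this paper we solve this residual equation in the commuting case, for every Jordan form. Let $\mathcal S(A)$ be the set of commuting solutions. We obtain
\begin{itemize}
\item a formula for all elements of $\mathcal S(A)$, with no equation left to solve (Lemma \ref{red} and Theorem \ref{formula});
\item the dimension and the connected components of $\mathcal S(A)$ (Theorems \ref{dim}, \ref{conn} and \ref{general});
\item all irreducible components of $\mathcal S(A)$, with the dimension and the general member of each (Theorems \ref{main} and \ref{general}).
\end{itemize}
As far as we know, none of these was available for general $A$. The main result, Theorem \ref{main}, says that for nilpotent $A$ the irreducible components are indexed by systems of non-crossing plane curves. For instance, let $A$ be nilpotent with $k$ Jordan blocks whose sizes are at least $4$ and differ pairwise by at least $3$. Then the number of components is the number $2,6,20,72,268,1032,\ldots$ of oriented semi-meanders of order $k=1,2,\ldots$. Semi-meanders are the objects of the classical stamp folding problem \cite{dgg}.

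Our approach is to restrict $X$ to the range of $A$, on which $A$ acts by a matrix $T$. The restriction has the form $SEP$, where $T=SP$ and $E$ is a projection commuting with $PS$. We then decide which families of such solutions are maximal by computing tangent spaces.

We use two classical canonical forms: that of a pair $(P,S)$, as in Flanders \cite{fl} and Kraft and Procesi \cite{kp}, and that of a pair with $XY=YX=0$, due to Gelfand and Ponomarev \cite{gp}. The components of varieties of nilpotent pairs of the second kind were found by Schr\"oer \cite{sch}, and their Jordan forms by Oblak \cite{ob}. Our problem differs in that the sum $X+Y$ is fixed. The use of extensions to detect components follows the idea of \cite{cbs}, and our computations of homomorphisms are related to the graph maps of \cite{cb,kr}. Non-crossing curves describe components of other module varieties in \cite{gls}.

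Section 2 contains the preliminary results. In Section 3 we prove the formula and find the dimension and the connected components. The irreducible components are classified in Section 4. Two examples are checked by direct computation in Section 5, and Section 6 concludes.

\section{Preliminary Results}

For a square matrix $T$, let $C(T)$ be the algebra of matrices commuting with $T$, let $C(T)^\times$ be its group of nonsingular elements, and let $z(T)=\dim C(T)$. Put
\[ \Z(T)=\{X\in C(T): X^2=TX\}. \]
Suppose that $T$ is nilpotent with block sizes $w_p$, so that it is multiplication by $t$ on $\bigoplus_p\C[t]/(t^{w_p})$. The $(p,q)$ block of an element of $C(T)$ is multiplication by a polynomial divisible by $t^{\max(w_p-w_q,0)}$. This is the familiar Toeplitz form, and it gives $z(T)=\sum_{p,q}\min(w_p,w_q)$.

The first lemma starts from the commuting counterpart of \cite[Lemma 3.1]{azdh}.

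\begin{lemma}\label{red}
Let $T$ be the restriction of $A$ to its range and let $k=\dim\ker A$. The restriction map $C(A)\to C(T)$ is onto, its kernel has dimension $k^2$, and $\mathcal S(A)$ is the inverse image of $\Z(T)$. Thus $\mathcal S(A)\cong\Z(T)\times\C^{k^2}$.
\end{lemma}

\begin{pf}
For $X\in C(A)$ we have $XAX-AXA=(X^2-AX)A$, which vanishes if and only if $X^2=AX$ on the range of $A$. The kernel of the restriction map consists of the matrices with $AX=XA=0$, so it has dimension $k^2$. The Jordan form of $T$ arises from that of $A$ by shortening each of the $k$ nilpotent blocks by one. Hence $z(A)-z(T)=k^2$, and the map is onto.
\end{pf}

In Jordan coordinates, the $k^2$ free parameters are the upper right corners of the Toeplitz blocks of the eigenvalue $0$.

Now let $B$ be nilpotent on a space $W$, and let $E\in C(B)$ be a projection with range $W_+$ and kernel $W_-$. Let $\mu_j$ and $\nu_j$ be the numbers of Jordan blocks of size at least $j$ in $W_+$ and $W_-$. The {\em signature} of $E$ is the sequence $\delta_j=\mu_j-\nu_j$, $j\ge1$, and we write $|\delta|^2=\sum\delta_j^2$. An element of $C(B)$ is {\em even} if it preserves $W_+$ and $W_-$, and {\em odd} if it maps each into the other.

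\begin{lemma}\label{proj}
The projections in $C(B)$ with a given signature $\delta$ form one conjugacy class $\mathcal E_\delta$ under $C(B)^\times$. This class is closed and irreducible, and it contains a diagonal matrix in any Jordan basis. The even elements form a space of dimension $(z(B)+|\delta|^2)/2$, and $\dim\mathcal E_\delta=(z(B)-|\delta|^2)/2$.
\end{lemma}

\begin{pf}
The signature determines the Jordan forms of $B$ on $W_\pm$, hence the conjugacy class. The group $C(B)^\times$ is irreducible. The class is closed because $\delta_j$ is the trace of $2E-I$ on $\ker B\cap B^{j-1}W$. The even elements are those commuting with $E$. They form a space of dimension $\sum(\mu_j^2+\nu_j^2)$, while $z(B)=\sum(\mu_j+\nu_j)^2$.
\end{pf}

A {\em factorization} of an operator $T$ on $V$ is a pair of linear maps $P:V\to W$ and $S:W\to V$ with $SP=T$. We always write $B=PS$. A {\em chain} is a factorization with a basis whose vectors lie alternately in $V$ and $W$, such that $P$ or $S$ sends each vector to the next and the last one to $0$. Every factorization of a nilpotent $T$ is a direct sum of chains, unique up to isomorphism \cite[Section 4]{kp}. We call the list of these chains its {\em shape}.

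We denote a chain by $(w,a,b)$. Its {\em weight} $w$ is the number of its vectors in $V$. We put $a=1$ if its first vector is in $W$ and $b=1$ if its last vector is in $W$, and otherwise these numbers are $0$. Its {\em level}, the number of its vectors in $W$, is
\[ l=w-1+a+b, \]
and its {\em length} is $w+l$. The only chain of weight $0$ is $(0,1,1)$. The positive weights are the block sizes of $T$, and the positive levels are those of $B$. Inspection of a single chain gives, for $j\ge1$,
\begin{gather}
\#\{l\ge j,\ a=1\}=\dim W/(PV+\ker B^{j-1}),\quad
\#\{l\ge j,\ b=1\}=\dim(\ker S\cap B^{j-1}W),\label{ab}\\
\rank T^j=\sum_{l\ge j}(l+1-j-a-b)+\#\{l=j,\ a=b=1\}.\label{rk}
\end{gather}
Let $h=\dim V-\dim W$. Let $\Delta$ be the number of pairs formed by a chain $(j+1,0,0)$ and a chain $(j,1,1)$, summed over $j\ge0$. Finally, put $\End(P,S)=\{(f,g):gP=Pf,\ fS=Sg\}$. The next lemma is a form of \cite[Proposition 5.3]{kp}.

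\begin{lemma}\label{KP}
If $T$ is nilpotent, then $2\dim\End(P,S)=z(T)+z(B)+h^2+2\Delta$.
\end{lemma}

\begin{pf}
Take two chains, and let $r$ be the smaller length. A homomorphism between them is determined by the image of the first vector. This image may be any combination of those of the last $r$ vectors of the target that lie in the appropriate space. Hence the dimensions of the two spaces of homomorphisms add up to $r+(w-l)(w'-l')$. Also $\min(w,w')+\min(l,l')$ equals $r-1$ for the pairs counted by $\Delta$, and $r$ for all others. Summing over ordered pairs gives the formula.
\end{pf}

From now on a {\em pair} is a pair $M=(X,Y)$ of nilpotent operators with $XY=YX=0$. For nilpotent $T$, a matrix $X$ lies in $\Z(T)$ if and only if $(X,T-X)$ is a pair.

A word of length $m-1\ge0$ in the letters $x,y$ defines a pair with basis $v_1,\ldots,v_m$, called a {\em string}. We put $Xv_i=v_{i+1}$ if the $i$th letter is $x$ and $Yv_{i+1}=v_i$ if it is $y$; all other values are $0$. An aperiodic cyclic word $\omega$ containing both letters and a nonsingular $r\times r$ matrix $\Phi$ define a {\em band} $M(\omega,\Phi)$ in the same way. Now the indices are cyclic, each $v_i$ is replaced by a copy of $\C^r$, one letter $y$ acts by $\Phi$, and the other letters act by the identity.

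\begin{theorem}[\cite{gp}; see {\cite[Theorem 7]{bgs}}]\label{GP}
Every pair is a direct sum of strings and of bands with distinct cyclic words. The words and the similarity classes of the matrices $\Phi$ are uniquely determined.
\end{theorem}

\section{Commuting Solutions of the Yang-Baxter-like Matrix Equation}

By Lemma \ref{red} it is enough to study $\Z(T)$. We first show that all its elements come from projections.

\begin{theorem}\label{formula}
For any square matrix $T$, the elements of $\Z(T)$ are exactly the matrices
\[ X=SEP,\qquad\text{where } SP=T,\quad E^2=E,\quad E\in C(PS). \]
If $T$ is nilpotent, fix one factorization $(P,S)$ for each of the finitely many shapes with $h\ge0$. Then the elements of $\Z(T)$ are exactly the matrices
\begin{equation}\label{all}
X=GSHE_0H^{-1}PG^{-1},\qquad G\in C(T)^\times,\quad H\in C(PS)^\times,
\end{equation}
where $E_0$ is $0$ or $I$ on each Jordan block of $PS$.
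\end{theorem}

\begin{pf}
If $X=SEP$, then $X^2$, $TX$ and $XT$ all equal $SBEP$. Conversely, let $X\in\Z(T)$ and $Y=T-X$, so that $XY=YX=0$. Form the external direct sum
\begin{equation}\label{can}
W=XV\oplus YV,\qquad Pv=(Xv,Yv),\qquad S(u,u')=u+u',\qquad E(u,u')=(u,0).
\end{equation}
Then $SP=T$ and $SEP=X$, and the map $B(u,u')=(Xu,Yu')$ commutes with $E$. Also $\dim W\le\dim V$ because $XY=0$. Two factorizations of a nilpotent $T$ with the same shape are isomorphic, and the part of an isomorphism that acts on $V$ commutes with $T$. Together with Lemma \ref{proj} this gives (\ref{all}).
\end{pf}

Until Theorem \ref{general}, $T$ is nilpotent. Call $(P,S,E)$ {\em minimal} if $\ker S\cap W_\pm=0$ and $PV+W_\pm=W$ for both signs. The triple (\ref{can}) is minimal. In any minimal triple, $S$ maps $W_+$ and $W_-$ isomorphically onto $XV$ and $YV$. So a minimal triple with $SEP=X$ is identified with (\ref{can}) by a unique isomorphism of $W$.

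The shape $D$ and the signature $\delta$ of (\ref{can}) form the {\em type} of $X$, or of the pair $(X,Y)$. Types add under direct sums. Let $\Z_{D,\delta}$ be the set of elements of $\Z(T)$ of type $(D,\delta)$.

\begin{proposition}\label{strata}
Let $D$ be the shape of a factorization $(P,S)$ of $T$, and let $\delta$ be the signature of a projection in $C(PS)$. Then $\Z_{D,\delta}$ is nonempty if and only if, for every $j\ge1$, both numbers in {\rm(\ref{ab})} are at most $\min(\mu_j,\nu_j)$. In that case it is an irreducible constructible set, and
\begin{equation}\label{dimS}
\dim\Z_{D,\delta}=\tfrac12\bigl(z(T)-h^2-|\delta|^2\bigr)-\Delta .
\end{equation}
\end{proposition}

\begin{pf}
In a minimal triple, $E$ embeds $\ker S\cap B^{j-1}W$ into $\ker B\cap B^{j-1}W_+$, which has dimension $\mu_j$. The other three inequalities follow by replacing $E$ with $I-E$ and by transposing, which interchanges $a$ and $b$.

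Conversely, assume the inequalities. Each of the four conditions for minimality is open on the irreducible set $\mathcal E_\delta$. So it suffices to satisfy them separately, and by the same symmetries we need only treat $\ker S\cap W_-=0$. Choose a diagonal $E_0\in\mathcal E_\delta$. By the inequalities, we can assign to the chains with $b=1$ distinct Jordan blocks in the range of $E_0$, each of size at least the level of its chain. Some $N\in C(B)$ maps the last vector of each such chain to an eigenvector in the assigned block. These last vectors span $\ker S$. For small $\epsilon\ne0$, the matrix $H=N+\epsilon I$ is nonsingular and $E_0H$ is injective on $\ker S$. Thus $H^{-1}E_0H$ has the required property.

Let $\mathcal E^\circ\subset\mathcal E_\delta$ be the open set of minimal projections. The map $(G,E)\mapsto GSEPG^{-1}$ sends $C(T)^\times\times\mathcal E^\circ$ onto $\Z_{D,\delta}$. By the uniqueness of minimal triples, its fibres are free orbits of the automorphism group of $(P,S)$, in which $(f,g)$ acts by $(G,E)\mapsto(Gf^{-1},gEg^{-1})$. The image is therefore irreducible of dimension $z(T)+\dim\mathcal E_\delta-\dim\End(P,S)$. Lemmas \ref{proj} and \ref{KP} give (\ref{dimS}).
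\end{pf}

\begin{theorem}\label{dim}
Let $T$ be nilpotent with block sizes $w_1\ge w_2\ge\cdots$, and append a $0$ if their number is odd. Put $d=\sum_i\max(w_{2i-1}-w_{2i}-2,\,0)$. Then
\[ \dim\Z(T)=\left\lfloor\frac{z(T)-d}{2}\right\rfloor. \]
\end{theorem}

\begin{pf}
Weights and levels differ by at most $1$. So if $w_{2i}+2\le j\le w_{2i-1}-1$, then exactly $2i-1$ chains have level at least $j$, and $\delta_j$ is odd. Hence $|\delta|^2\ge d$ for every type, and (\ref{dimS}) gives the upper bound.

For the lower bound, take for each $(w,w')=(w_{2i-1},w_{2i})$ the following couple of chains:
\[
\begin{array}{lll}
\text{(A)}&(w,0,0),\ (w',1,1)&\text{if } w-w'\ge2,\\
\text{(B)}&(w,1,0),\ (w',0,1)&\text{if } w=w',\\
\text{(C)}&(w,0,0),\ (w',1,0)&\text{for the first, third, \ldots\ index } i \text{ with } w-w'=1,\\
\text{(D)}&(w,0,1),\ (w',1,1)&\text{for the second, fourth, \ldots\ such index.}
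\end{array}
\]
The symbol $(0,1,0)$ stands for the empty chain. Assign the first chain of each couple to $W_+$ and the second to $W_-$. Then $\mu_j\ge\nu_j$, and $\nu_j$ counts the couples whose second chain has level at least $j$. Only these couples contribute to the two numbers in (\ref{ab}). The contributions are $(1,1)$, $(1,1)$, $(1,0)$ and $(1,2)$ in the four cases. Each couple (D) follows its own couple (C), whose level is at least as large. So the inequalities of Proposition \ref{strata} hold.

For this type, $|\delta|^2=d$ and $h\in\{0,1\}$. Chains $(j+1,0,0)$ and $(j,1,1)$ would both have to lie in the unique couple with $w>j\ge w'$, and no couple has this form. Thus $\Delta=0$, and (\ref{dimS}) gives the result.
\end{pf}

\begin{theorem}\label{conn}
Let $T$ be nilpotent. List $0$ and the block sizes of $T$ in increasing order, and cut the list wherever two consecutive terms differ by at least $3$. Let the groups other than the one containing $0$ have $r_1,\ldots,r_s$ terms. Then $\Z(T)$ has exactly $(r_1+1)\cdots(r_s+1)$ connected components.
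\end{theorem}

\begin{pf}
The groups in (\ref{all}) are connected. So every solution is connected to one of the form $\bigoplus_p\theta_pJ_{w_p}(0)$ with $\theta_p\in\{0,1\}$. If $|w_p-w_q|\le2$, there is a factorization in which the chains $p$ and $q$ have the same level. Interchanging $\theta_p$ and $\theta_q$ then preserves the signature, and hence the connected component. If $w_p\le2$, we may take for $q$ an extra chain $(0,1,1)$, and so change $\theta_p$ at will. Therefore the component depends only on the $s$ sums of the $\theta_p$ over the groups not containing $0$.

For such a group $\mathcal I$ and $X\in C(T)$, let $\tau(X)$ be the coefficient of $t$ in $\sum_{p\in\mathcal I}X_{pp}$. A product $X_{pq}X'_{qp}$ is divisible by $t^{|w_p-w_q|}$, so the terms with $q\notin\mathcal I$ do not contribute to $\tau(XX')$. Hence $\tau(XX')=\tau(X'X)$, and $\tau$ is invariant under conjugation.

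In a basis of chains, $\tau(SEP)$ is the sum of the constant terms of $E_{pp}$ over $p\in\mathcal I$. Chains from different groups have different levels. So this number is a sum of traces of the projections induced by $E$ on quotients $K_j/K_{j+1}$, where $K_j=\ker B\cap B^{j-1}W$. Thus $\tau$ is integer valued on $\Z(T)$, and so it is constant on connected components. On the solutions above it equals $\sum_{p\in\mathcal I}\theta_p$.
\end{pf}

\section{Irreducible Components of the Solution Set}

We now decide which of the sets $\Z_{D,\delta}$ are dense in an irreducible component. We first give a criterion in terms of tangent spaces, and then translate it into plane curves.

For a pair $M=(X,Y)$ put $M^\sigma=(Y,X)$. Let $\hom(M,M')$ be the dimension of
\[ \Hom(M,M')=\{f:fX=X'f,\ fY=Y'f\}. \]
Linearizing $X(T-X)=(T-X)X=0$ at $X$ gives the tangent space $\T=\Hom(M^\sigma,M)$ of these equations. Put
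\[ e(M,M')=\hom(M,M')+\hom(M^\sigma,M')-\dim\{f:f(X+Y)=(X'+Y')f\}. \]
This function is additive in each argument, and it does not change when $\sigma$ is applied to either argument.

The band $F_j=M(x^jy^j,-1)$ is called {\em special}. It is generated by one vector $v$ subject only to $(X+Y)^jv=0$, and $X+Y$ has two Jordan blocks of size $j$ on it. By (\ref{ab}) its shape is $(j,1,0),(j,0,1)$, and its signature is $0$. We have $\hom(F_j,M)=\dim\ker(X+Y)^j$ for any $M=(X,Y)$. Since $F_j$ is isomorphic to $F_j^\sigma$ and to its transpose, it follows that
\begin{equation}\label{free}
e(F_j,M)=e(M,F_j)=0 .
\end{equation}

A {\em family} $\F$ is an unordered list of strings, special bands, and aperiodic cyclic words $\omega_1,\ldots,\omega_\beta$ containing both letters. Repetitions are allowed. For $c\in(\C^*)^\beta$, its member $M(c)$ is the direct sum of the strings, the special bands and the bands $M(\omega_i,c_i)$. The number of strings is $\dim V-\rank X-\rank Y=h$.

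The type of $M=M(c)$ and the numbers $\hom(M,M)$ and $\hom(M^\sigma,M)$ are determined by ranks, so they are constant on a dense open set of parameters. We call $c$ and $M(c)$ {\em general} if $c$ is in this set and all $c_i^2\ne1$. The type of $\F$ is that of its general member. If $X+Y$ is similar to $T$ for the general member, let $\Z_\F\subset\Z(T)$ be the set of solutions whose pair is isomorphic to a general member.

\begin{lemma}\label{fam}
Each $\Z_\F$ is irreducible and constructible, of dimension $z(T)-\hom(M,M)+\beta$ for a general member $M$. The union of these finitely many sets is dense in $\Z(T)$.
\end{lemma}

\begin{pf}
Suppose that a pair $(X_u,Y_u)$ depends algebraically on $u$ in an irreducible variety $U$, and that $X_u+Y_u$ is always similar to $T$. The set of $(u,G)$ with $G$ nonsingular and $G(X_u+Y_u)=TG$ is open in a vector bundle of rank $z(T)$ over $U$. So it is irreducible, and it maps to $\Z(T)$ by $(u,G)\mapsto GX_uG^{-1}$. For the general members of $\F$, the fibres have dimension $\hom(M,M)$, because an isomorphism class occurs for only finitely many $c$. This proves the first statement.

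Next consider $(X+Y)^j=X^j+Y^j$ on a band $M(\omega,\Phi)$. Form the bipartite graph on block rows and block columns that has an edge for each nonzero block of $X^j$ or of $Y^j$. These blocks are nonsingular. If the graph has no cycle, block row and column scalings turn all of them into identities, so the rank does not depend on $\Phi$. A cycle forces $\omega=x^jy^j$, and then the rank is $\rank(\Phi+I)$.

Now decompose any solution by Theorem \ref{GP}. Let each $\Phi$ vary over the nonsingular matrices of its size, keeping $\rank(\Phi+I)$ fixed when $\omega$ has the form $x^jy^j$. This is an irreducible set $U$ as above. On a dense subset of $U$, each $\Phi$ is diagonalizable and its eigenvalues are general, apart from the prescribed eigenvalues $-1$. Hence the solution lies in the closure of some $\Z_\F$.
\end{pf}

We call $\F$ {\em tight} if $e(M,M)=h^2+\beta$ for its general member.

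\begin{lemma}\label{tight}
For a general member of any family,
\[ \dim\T-\dim\Z_\F=e(M,M)-\beta\ge h^2 . \]
If $\F$ is tight of type $(D,\delta)$, then $\Delta=0$ and $\Z_\F$ is dense in $\Z_{D,\delta}$. Two tight families of the same type are equal.
\end{lemma}

\begin{pf}
The equality follows from Lemma \ref{fam}. Use the triple (\ref{can}). If $(f,g)\in\End(P,S)$, then $g\in C(B)$. If $g$ is odd, then $fX=SgEP=S(I-E)gP=Yf$, and similarly $fY=Xf$, so $f\in\T$. Moreover $f$ determines $g$, because $S$ is injective on $W_\pm$. Lemmas \ref{proj} and \ref{KP} and (\ref{dimS}) now give
\[ \dim\T\ge\dim\End(P,S)-\tfrac12\bigl(z(B)+|\delta|^2\bigr)=\dim\Z_{D,\delta}+h^2+2\Delta . \]
Since $\Z_\F$ lies in the irreducible set $\Z_{D,\delta}$, the inequality and the statement on tight families follow. Two dense constructible subsets of $\Z_{D,\delta}$ meet, so the last statement follows from Theorem \ref{GP}.
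\end{pf}

A string $N$ is {\em symmetric} if $N^\sigma\cong N$. By Theorem \ref{GP}, this means that its word is unchanged when it is reversed and $x,y$ are interchanged.

\begin{proposition}\label{crit}
The irreducible components of $\Z(T)$ are the closures of the sets $\Z_\F$ for which $\F$ is tight and contains either no string, or exactly one string, which is symmetric. Different families give different components.
\end{proposition}

\begin{pf}
By Lemma \ref{fam}, every component is the closure of some $\Z_\F$, and $\F$ is unique by Theorem \ref{GP}. Choose $X\in\Z_\F$ at which the reduced variety $\Z(T)$ is smooth. Its tangent space $\T_0\subset\T$ has dimension $\dim\Z_\F$. If $f\in\T$ and $f^2=0$, then the whole line $X+\epsilon f$ lies in $\Z(T)$, so $f\in\T_0$.

Split the elements of $\T$ into blocks according to the summands of $M$. A block between two different summands has square zero. For a special band, (\ref{free}) says that its tangent space has the dimension of its conjugacy class under the centralizer of $X+Y$. So the corresponding diagonal block lies in $\T_0$ as well.

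On a string or a band $M(\omega,c)$, the map $X$ raises indices by one and $Y$ lowers them by one. Hence the diagonal block of $\T$ is spanned by maps of the form $fv_i=\phi_iv_{r-i}$ with $r$ fixed. The square of such a map is diagonal and commutes with $X$ and $Y$, so it is scalar. Thus $f^2=0$ or $f$ is invertible.

On a band, $c$ is the product of the nonzero entries of $Y$ divided by that of $X$. Permuting and rescaling the basis preserves this quotient. An invertible $f$ would therefore give $c=c^{-1}$, which is excluded. On a string, an invertible $f$ makes the string symmetric. It has $r=m+1$, and it is unique up to a scalar, since the quotient of two such maps is a diagonal endomorphism.

So if $\F$ has $s$ symmetric strings, then
\[ h^2\le\dim\T-\dim\T_0\le s\le h. \]
It follows that $h=s\le1$ and that $\F$ is tight.

Conversely, let $\F$ be tight and $X\in\Z_\F$. If $h=0$, then $\dim\T=\dim\Z_\F$, so the closure of $\Z_\F$ is a component. Suppose that there is one string, that it is symmetric, and that the closure is not a component. Then $X$ lies on a component of dimension at least $\dim\Z_\F+1=\dim\T$. Hence the equations define a smooth variety near $X$, and every $f\in\T$ is tangent to a curve $X+\epsilon f+\epsilon^2f'+\cdots$ in $\Z(T)$. The terms in $\epsilon^2$ of $X(T-X)=0$ give $f^2=f'Y-Xf'$.

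Take $fv_i=v_{m+1-i}$ on the string and $f=0$ on the other summands. On the string, $\rank X+\rank Y=m-1$, so it contains a vector $v$ with $Yv=0$ and $v\notin XV$. But $v=f^2v=-Xf'v$, a contradiction.
\end{pf}

It remains to find the tight families. Mark the real numbers $\frac12,\frac32,\frac52,\ldots$ in the plane and call them {\em holes}. For an integer $w\ge0$, a real number in $(w-\frac12,w+\frac12)$ has {\em weight} $w$. A {\em diagram} consists of finitely many such points, each with one strand in the upper half-plane and one in the lower. A strand is either an {\em arc}, that is, a semicircle ending at another of the points, or a vertical {\em ray}. We require that
\begin{itemize}
\item[(D1)] strands do not cross;
\item[(D2)] no arc joins two points of equal weight, and no ray starts at a point of weight $0$;
\item[(D3)] no two points with weights $j$ and $j+1$ are joined by both an upper and a lower arc.
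\end{itemize}
Only the order and the weights of the points matter, not their exact positions. The strands form disjoint curves. Each curve is either {\em closed} or {\em open}, and an open curve ends in two rays.

Let $w_p$ be the weight of a point $p$. Put $a_p=1$ if $p$ is the left end of an upper arc and $b_p=1$ if it is the left end of a lower arc, and put them equal to $0$ otherwise. The chains $(w_p,a_p,b_p)$, with levels $l_p$, form the {\em shape} of the diagram. A shape is {\em reduced} if any two of its chains of equal length are equal. Equivalently, $\Delta=0$, and $(j,1,0)$ and $(j,0,1)$ never both occur.

\begin{lemma}\label{shape}
{\rm(i)} The shape of a diagram is reduced and determines the diagram. The levels are non-decreasing from left to right, and among the points of one level both $a_p$ and $b_p$ are non-increasing.

{\rm(ii)} Let $D$ be the shape of a solution, with $\Delta=0$. Deleting as many couples $(j,1,0),(j,0,1)$ as possible from $D$ leaves the shape of a diagram.
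\end{lemma}

\begin{pf}
The length of a chain is $2w-1+a+b=2l+1-a-b$. So when a reduced shape is listed by increasing length, $w$ and $l$ are non-decreasing. Moreover $a$ and $b$ are non-decreasing for fixed $w$ and non-increasing for fixed $l$.

(i) If $a_p=1$ and the next point $q$ has the same weight, then $a_q=1$ by (D1) and (D2). The same holds for $b$. If $(j,1,1)$ and $(j+1,0,0)$ both occurred, they would therefore occur at the last point of weight $j$ and the first point of weight $j+1$. These points would be joined twice, contrary to (D3). Thus the shape is reduced and is listed by increasing length. Non-crossing strands are recovered from the left ends of the arcs by matching brackets.

(ii) By Proposition \ref{strata}, at most half of the chains of level at least $j$ have $a=1$. The deletion preserves this. List the remaining chains by increasing length. Within a level, those with $a=1$ come first, so at most half of any final segment has $a=1$. Read $a=1$ as an opening bracket and $a=0$ as a closing one. Then every opening bracket is closed. Draw upper arcs for the matched brackets and rays at the other points, and do the same below with $b$. Then (D1) holds. Condition (D2) follows from the first paragraph and the fact that weight $0$ forces $a=b=1$. Condition (D3) follows from $\Delta=0$.
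\end{pf}

Now orient the curves. Call a point {\em positive} if its curve crosses the axis downward there, and {\em negative} otherwise. The two ends of an arc have opposite signs. The {\em word} of a curve is obtained by following it and writing $x^{l_p}$ at each positive point and $y^{l_p}$ at each negative point. Reversing the curve reverses the word and interchanges the letters, which corresponds to $\sigma$. A point of level $0$ has weight $1$, and it has two rays because $\Delta=0$. Its word is empty.

The strings of the open curves and the cyclic words of the closed curves define pairs $M(c)$, which have the following explicit form. For each point $p$ take vectors $v_{p,0},\ldots,v_{p,l_p}$. Let $v_{p,i}$ be mapped to $v_{p,i+1}$ by $X$ if $p$ is positive, and by $Y$ if $p$ is negative. Then impose
\[ v_{p,0}=v_{p',0}\ \text{ for each upper arc } pp',\qquad v_{p,l_p}=\kappa_pv_{p',l_{p'}}\ \text{ for each lower arc } pp'. \]
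Here $\kappa_p=1$, except on one lower arc of each closed curve $\gamma$. On that arc, $\kappa_p=c_\gamma$ at the negative end and $\kappa_p=c_\gamma^{-1}$ at the positive end.

\begin{lemma}\label{type}
The words of the closed curves are aperiodic, so an oriented diagram defines a family. The shape of this family is the shape of the diagram, and $\delta_j$ is the sum of the signs of the points of level at least $j$.
\end{lemma}

\begin{pf}
Let $pp'$ and $qq'$ be distinct arcs on the same side, with $l_p=l_q$, $l_{p'}=l_{q'}$ and $p<q$. We claim that $p'>q'$. Otherwise the arcs are not nested, so the first lies entirely to the left of the second. Then all four levels are equal and a right end precedes a left end, contrary to Lemma \ref{shape}(i).

A periodic word would give a nontrivial shift $\pi$ of the points along the curve that preserves levels and signs. By the claim, each step along the curve reverses the order of $p$ and $\pi(p)$. So $\pi$ would move all positive points in the same direction, which is impossible.

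In (\ref{can}), the space $W$ has a Jordan basis $u_{p,1},\ldots,u_{p,l_p}$ with $Su_{p,i}=v_{p,i}$. This gives the positive levels and the signature. The space $\ker S$ has the basis $u_{p,l_p}-\kappa_pu_{p',l_{p'}}$, with one vector for each lower arc. The space $PV$ is defined by the equality of the coefficients of $u_{p,1}$ and $u_{p',1}$ for each upper arc. The smaller level on an arc is that of its left end, so the numbers (\ref{ab}) agree with those of the diagram. Also $\dim V=\sum w_p$. It remains to prove that $\rank T^j$, where $T=X+Y$, is given by (\ref{rk}) for the shape of the diagram.

Consider the bipartite graph of $T^j=X^j+Y^j$, with an edge from $v_{p,i}$ to $v_{p,i+j}$ for $0\le i\le l_p-j$. Two edges meet at a {\em junction} for each arc whose left end has level at least $j$, and edges meet in no other way. So the number of edges minus the number of junctions is the first sum in (\ref{rk}). Each component of the graph is a path or a cycle, in which upper and lower junctions alternate. A component with $r$ edges has rank $\lceil r/2\rceil$ for general $c$, since the determinant of a cycle is $\pm1\pm c_\gamma$ up to a nonzero factor. This rank equals the number of its edges, minus the number of its junctions, plus the smaller number $m$ of its upper and lower junctions.

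We show that $m$ is the number of points in the component with $l_p=j$ and $a_p=b_p=1$. Each such point is the left end of one junction of each kind, so there are at most $m$ of them. If $m>0$, every junction lies on an edge that has two junctions, and such an edge belongs to a point of level $j$. So all the corresponding arcs have left ends of level $j$. Since the shape is reduced, either $a_p=1$ implies $b_p=1$ throughout this level, or $b_p=1$ implies $a_p=1$. In both cases we find $m$ points as required.
\end{pf}

\begin{lemma}\label{dtight}
The family of an oriented diagram is tight.
\end{lemma}

\begin{pf}
Put $\bar a_p=1-a_p$, $\bar b_p=1-b_p$, $\bar a=\sum\bar a_p$ and $\bar b=\sum\bar b_p$. Every $f$ in $\Hom(M,M)$ induces an even $g\in C(B)$, and every $f$ in $\Hom(M^\sigma,M)$ induces an odd one. In both cases $(f,g)\in\End(P,S)$, so $g$ preserves $\ker S$ and $PV$. If $g=0$, then $f$ is a map $V/SW\to\ker P$, and these maps form a space of dimension $\bar a\bar b$.

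For $g\in C(B)$, let $g_{pq}$ be the coefficient of the lowest permitted power of $t$ in the $(p,q)$ block. Then
\[ gu_{q,l_q}=\sum_{l_p\ge l_q}g_{pq}u_{p,l_p},\qquad gu_{q,1}\equiv\sum_{l_p\le l_q}g_{pq}u_{p,1}\pmod{BW}. \]
The coordinate $g_{pq}$ belongs to the even part of $g$ if $p$ and $q$ have the same sign, and to the odd part otherwise. If both parts preserve $\ker S$ and $PV$, then
\begin{align*}
\kappa_p\,[l_p\ge l_q]\,g_{pq}&=\kappa_q\,[l_{p'}\ge l_{q'}]\,g_{p'q'}&&\text{whenever $q$ is on a lower arc},\\
[l_p\le l_q]\,g_{pq}&=[l_{p'}\le l_{q'}]\,g_{p'q'}&&\text{whenever $p$ is on an upper arc}.
\end{align*}
Here a bracket is $1$ if its condition holds and $0$ otherwise. A prime denotes the other end of the lower strand in the first line, and of the upper strand in the second. The right side is $0$ if one of the two strands is a ray. The index pairs $(p,q)$ and $(p',q')$ give the same equation. Each unknown occurs in at most one lower and one upper equation. If $\rho$ is the rank of this system, then
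\begin{equation}\label{ebound}
e(M,M)\le2\bar a\bar b+z(B)-\rho-z(T).
\end{equation}

Let $I_a=\sum_{p<q}a_p\bar a_q$ and $I_b=\sum_{p<q}b_p\bar b_q$. We claim that $\rho\ge2I_a+2I_b-\beta$. The unknowns $g_{pp}$ occur only in the equations $g_{pp}=g_{p'p'}$, one for each arc. The rank of these equations is the number of arcs minus the number $\beta$ of closed curves.

Next, let $q$ be the left end of a lower arc, and let $p>q$ have $b_p=0$. The lower equation of $(p,q)$ contains $g_{pq}$. If $p>q'$, the lower equation of $(p,q')$ contains $g_{pq'}$. If $p<q'$, then $p$ ends an arc with $q<p'$ by (D1), and the lower equation of $(p,q')$ contains $g_{p'q}$. We thus obtain distinct lower equations, each with a chosen unknown whose first index is the larger. Their number is $2I_b$ minus the number of lower arcs. In the same way we obtain $2I_a$ minus the number of upper arcs upper equations, each with a chosen unknown whose first index is the smaller. All chosen unknowns are distinct.

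Consider the square submatrix on the chosen equations and unknowns. Its bipartite graph has a perfect matching and all degrees at most $2$, so its components are paths and cycles. A path has a unique perfect matching, so its determinant is nonzero. Along a cycle, $p$ and $q$ run simultaneously around closed curves, with $p\ne q$ and $l_p=l_q$ throughout. The determinant of the cycle vanishes only if the product of the factors $\kappa_p/\kappa_q$ at the lower steps is $1$. This product is a nonconstant Laurent monomial in $c$, unless $p$ and $q$ lie on the same curve and have the same sign. That case would make the word periodic. So the submatrix is nonsingular for generic $c$, and the claim follows.

Finally put $h_p=w_p-l_p=1-a_p-b_p$. We have the identity
\[ \bar a_p\bar b_q+\bar a_q\bar b_p-h_p-a_p\bar a_q-b_p\bar b_q=h_ph_q . \]
Sum it over $p\le q$, counting the terms with $p<q$ twice. Since weights and levels are non-decreasing, the result is
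\[ 2\bar a\bar b+z(B)-z(T)-2I_a-2I_b=h^2 . \]
Now (\ref{ebound}) gives $e(M,M)\le h^2+\beta$, and Lemma \ref{tight} gives equality.
\end{pf}

\begin{proposition}\label{alltight}
The tight families are exactly the families of oriented diagrams with arbitrary special bands added.
\end{proposition}

\begin{pf}
These families are tight by Lemma \ref{dtight} and (\ref{free}). Conversely, let $\F$ be tight with shape $D$. By Lemmas \ref{tight}, \ref{shape}(ii) and \ref{type}, there is a family $\mathcal G$ of the stated form with the same shape. We compare the two families by doubling them.

Let $M=M(c)$ and $M'=M(c')$ be members of $\F$, with $(c,c')$ generic. Split $\Hom(M,M')$ into blocks according to the summands. Split the block from $M(\omega_i,c_i)$ to $M(\omega_i,c_i')$ further, according to the cyclic shift of the indices. The part with shift $0$ vanishes, whereas it has dimension $1$ when $c'=c$. By semicontinuity, all other parts and $\Hom(M^\sigma,M')$ have at most the dimension that they have when $c'=c$. Hence $e(M,M')\le e(M,M)-\beta=h^2$, and likewise $e(M',M)\le h^2$. It follows that
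\[ e(M\oplus M'^\sigma,\,M\oplus M'^\sigma)\le(2h)^2+2\beta . \]
So the combined list $\F+\F^\sigma$ is a tight family. Its shape is two copies of $D$ and its signature is $0$.

The same holds for $\mathcal G+\mathcal G^\sigma$, so the two combined lists are equal by Lemma \ref{tight}. Therefore $\F$ arises from $\mathcal G$ by applying $\sigma$ to some entries, that is, by reversing some curves.
\end{pf}

The {\em inside} of a curve is the side that does not contain the large positive real numbers. The curve {\em encloses} the holes in its inside.

\begin{lemma}\label{holes}
A closed curve of a diagram encloses at least two holes, and an open curve at least one. In each case, equality holds if and only if the two orientations give the same word.
\end{lemma}

\begin{pf}
A single curve is itself a diagram. Its two orientations give tight families with the same shape and opposite signatures. By Lemma \ref{tight}, the words agree if and only if $\delta=0$.

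The inside meets the real axis in intervals. Orient the curve so that their right endpoints are positive, and let $\varepsilon_p=\pm1$ be the signs. Since levels are non-decreasing, all $\delta_j\ge0$. If $\eta$ holes are enclosed, then $\sum\varepsilon_pw_p=\eta$, and so
\[ \sum_j\delta_j=\sum_p\varepsilon_pl_p=\eta-\sum_p\varepsilon_p+\sum_p\varepsilon_p(a_p+b_p). \]
The intervals cut the inside into pieces, which are the vertices of a tree whose edges are the intervals. A piece adjacent to $r$ intervals is bordered by $r-1$ arcs with positive left end. If it is bounded, it has one more arc, with negative left end. The numbers $r-2$ add up to $-2$ over a tree. So the last sum equals $u-2$, where $u$ is the number of unbounded pieces.

For a closed curve, $(u,\sum\varepsilon_p)=(0,0)$. For an open curve it is $(1,0)$ or $(2,1)$, according as the rays have the same or opposite directions. Hence $\sum\delta_j$ is $\eta-2$ for a closed curve and $\eta-1$ for an open one.
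\end{pf}

Two closed curves are {\em parallel} if they are equal when each is regarded as a diagram by itself. Let $T$ have $m_j$ Jordan blocks of size $j$. A {\em curve system for $T$} is a diagram with the following properties and data.
\begin{itemize}
\item[(C1)] For each $j\ge1$, it has $m_j-2f_j$ points of weight $j$, for some integer $f_j\ge0$.
\item[(C2)] It has at most one open curve, and such a curve encloses exactly one hole.
\item[(C3)] Each closed curve that encloses at least three holes is oriented. In a class of parallel curves, only the number of clockwise curves is recorded.
\end{itemize}
We can now state the main result.

\begin{theorem}\label{main}
For every complex nilpotent matrix $T$, the irreducible components of $\Z(T)$ are in bijection with the curve systems for $T$. The component of a curve system has dimension
\[ \tfrac12\Bigl(z(T)-h-\sum_{j\ge1}\delta_j^2\Bigr), \]
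where $h$ is the number of open curves and $\delta_j$ is the sum of the signs of the points of level at least $j$ on the oriented curves. For a general $X$ in this component, the pair $(X,T-X)$ is the direct sum of one band $M(\omega,c)$ for each closed curve, the string of the open curve if there is one, and $f_j$ copies of $F_j$ for each $j$.
\end{theorem}

\begin{pf}
By Propositions \ref{crit} and \ref{alltight}, the components correspond to certain families of oriented diagrams with special bands added. By Lemma \ref{type}, condition (C1) says that $X+Y$ is similar to $T$. By Lemma \ref{holes}, condition (C2) is the condition on strings in Proposition \ref{crit}.

By Lemmas \ref{shape} and \ref{type}, a family determines its unoriented diagram, and the word of a curve determines that curve as a diagram. So curves that are not parallel have different words. Parallel curves have the same word if and only if they have the same orientation or enclose two holes. Thus (C3) records exactly the information that distinguishes the families. The dimension follows from Lemma \ref{tight} and (\ref{dimS}), because $h^2=h$ and the unoriented curves have signature $0$.
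\end{pf}

\begin{theorem}\label{general}
Let $A$ be any complex square matrix, with $m_j(\lambda)$ Jordan blocks of size $j$ for the eigenvalue $\lambda$, and let $k=\dim\ker A$. Let $T$ be the nilpotent matrix with $m_{j+1}(0)$ blocks of size $j$ for each $j\ge1$.

{\rm(i)} The irreducible components of $\mathcal S(A)$ correspond bijectively to the choices of a curve system for $T$ and of integers $0\le r_j(\lambda)\le m_j(\lambda)$ for all $j$ and all $\lambda\ne0$.

{\rm(ii)} The number of connected components of $\mathcal S(A)$ is the number in Theorem \ref{conn} multiplied by $\prod_{\lambda\ne0}\prod_j(m_j(\lambda)+1)$.

{\rm(iii)} With $d$ as in Theorem \ref{dim},
\[ \dim\mathcal S(A)=k^2+\left\lfloor\frac{z(T)-d}2\right\rfloor+\sum_{\lambda\ne0}\sum_{j\ge1}\Bigl\lfloor\tfrac12\Bigl(\sum_{i\ge j}m_i(\lambda)\Bigr)^2\Bigr\rfloor . \]
\end{theorem}

\begin{pf}
Let $A_\lambda$ be the part of $A$ with eigenvalue $\lambda$. A commuting matrix preserves the generalized eigenspaces, so Lemma \ref{red} gives
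\[ \mathcal S(A)\cong\C^{k^2}\times\Z(T)\times\prod_{\lambda\ne0}\Z(A_\lambda). \]
For $\lambda\ne0$, a matrix $X$ lies in $\Z(A_\lambda)$ if and only if $A_\lambda^{-1}X$ is a projection commuting with $A_\lambda$. Apply Lemma \ref{proj} to $A_\lambda-\lambda I$. The projections form disjoint closed irreducible classes, indexed by the numbers $r_j(\lambda)$ of blocks of size $j$ in the range. The largest dimension occurs when the blocks, in order of size, are assigned alternately to the range and the kernel. Theorems \ref{dim}, \ref{conn} and \ref{main} complete the proof.
\end{pf}

A {\em semi-meander} of order $k$ is a system of disjoint simple closed curves, each meeting a fixed half-line, with $k$ crossings in all. It is taken up to deformation. Let $\bar M_k^{(i)}$ be the number of those with $i$ curves; these numbers are tabulated in \cite[Table II]{dgg}.

\begin{corollary}\label{meander}
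Let $A$ be nilpotent with $k$ Jordan blocks whose sizes are at least $4$ and differ pairwise by at least $3$. Then the irreducible components of $\mathcal S(A)$ correspond bijectively to the oriented semi-meanders of order $k$. Their number is $\sum_i2^i\bar M_k^{(i)}$.
\end{corollary}

\begin{pf}
All $f_j$ are $0$, so there are exactly $k$ points of positive weight. Any two different weights, including $0$, differ by at least $3$. By Lemma \ref{holes} every curve encloses a hole, and hence at least three holes. So all curves are closed and oriented. No two are parallel, since each contains a point of positive weight.

Take $[\frac12,\infty)$ as the half-line. The points of weight $0$ are the crossings with the opposite half-line, and (D2) says that the curves have been pulled tight against it. Condition (D3) is vacuous. So the diagrams are exactly the semi-meanders of order $k$.
\end{pf}

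\section{Numerical Examples}

In the following two examples the equations can also be solved by hand, which gives an independent check of the theorems.

\begin{example}
Let $A=\diag[J_4(0),J_3(0)]$, the matrix of \cite[Example 4.2]{azdh} with its blocks interchanged. Then $T$ has block sizes $3$ and $2$, and $z(T)=9$. There are four curve systems. Two of them consist of two nested circles through points of weights $0,0,2,3$. The inner circle encloses two holes, and the outer one has two orientations. For these systems $h=0$ and $|\delta|^2=1$. The other two consist of an upper or a lower arc joining the weights $2$ and $3$, with two rays. For these $h=1$ and $\delta=0$. So $\mathcal S(A)$ has four irreducible components, each of dimension $4+4=8$.

Directly, a commuting solution has the form
\[ X=\left[\begin{array}{cccc|ccc}
0&p_1&p_2&*&q_0&q_1&*\\
0&0&p_1&p_2&0&q_0&q_1\\
0&0&0&p_1&0&0&q_0\\
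0&0&0&0&0&0&0\\ \hline
0&r_0&r_1&*&0&s_1&*\\
0&0&r_0&r_1&0&0&s_1\\
0&0&0&r_0&0&0&0
\end{array}\right] \]
with arbitrary entries $*$, and (\ref{yb}) becomes
\[ q_0r_0=q_0(p_1+s_1-1)=r_0(p_1+s_1-1)=0,\qquad p_1^2-p_1+q_0r_1+q_1r_0=0. \]
Two components are given by $q_0=r_0=0$ with $p_1=0$ or $p_1=1$. A third is given by $r_0=0$, $s_1=1-p_1$ and $q_0r_1=p_1-p_1^2$. The fourth is obtained from the third by interchanging $q$ and $r$. Each has dimension $8$.
\end{example}

\begin{example}
Let $A=\diag[J_7(0),J_4(0)]$, so that $T$ has block sizes $6$ and $3$, and $z(T)=15$. A single circle through the weights $3$ and $6$ has two orientations, and $|\delta|^2=1$. Two nested circles through the weights $0,0,3,6$ have four orientations. For these, $|\delta|^2=3$ if the two orientations are opposite and $|\delta|^2=7$ if they agree. So $\Z(T)$ has six irreducible components, of dimensions $7,7,6,6,4,4$, and those of $\mathcal S(A)$ have dimensions $11,11,10,10,8,8$. By Theorem \ref{conn} there are four connected components.

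Directly, write an element of $C(T)$ as $\left[\begin{smallmatrix}p&t^3q\\ r&s\end{smallmatrix}\right]$, where $p=\sum p_it^i$ is taken modulo $t^6$ and $q,r,s$ are taken modulo $t^3$. The equations are
\[ p^2-tp+t^3qr\equiv0\pmod{t^6},\qquad s^2-ts\equiv(p+s-t)q\equiv(p+s-t)r\equiv0\pmod{t^3}. \]
They give $p_0=s_0=0$ and $p_1,s_1\in\{0,1\}$, and the first one determines $p_2,p_3,p_4$. If $p_1=s_1$, then $q$ and $r$ are divisible by $t^2$, and we get a component of dimension $4$. If $p_1\ne s_1$, the remaining equations are $(p_2+s_2)q_0=(p_2+s_2)r_0=0$. They give two intersecting components, of dimensions $7$ and $6$.
\end{example}

\section{Conclusions}

We have described the commuting solutions of (\ref{yb}) for every complex matrix $A$. On the range of $A$, each has the form $SEP$ with $E$ a projection. The dimension and the number of connected components of the solution set are explicit functions of the Jordan form, and the eigenvalue $0$ contributes one irreducible component for each curve system. By Corollary \ref{meander}, counting these components for all Jordan forms includes the problem of counting oriented semi-meanders.

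Our results do not cover non-commuting solutions. A natural next question is which curve systems give components of the full solution set of (\ref{yb}), and which give limits of non-commuting solutions.

\end{document}
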